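# Worst-Case Sublinear Convergence of the Burke–Xu Path-Following Algorithm with Large Neighborhoods on $P_0+R_0$ Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The non-interior path following algorithm of Burke and Xu converges linearly on $P_0+R_0$ linear complementarity problems that satisfy a non-degeneracy condition of Fukushima, Luo, and Pang. We show that this condition can be weakened to uniqueness of the solution, but that it cannot be removed. Fix any backtracking parameters and any sufficiently large neighborhood. In every sufficiently large dimension $n$, we construct a $P_0+R_0$ problem and an open set of starting data for which the $k$th iterate is at distance at least $c\,k^{-1/(n-n_0)}$ from the solution set, and for which the iterates do not converge. Here $n_0$ depends only on the parameters of the algorithm. On every $P_0+R_0$ problem the distance is $O(k^{-1/(4n)})$, so the exponent is of the correct order in $n$.

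## 1 Introduction

This paper concerns the worst-case behavior of a non-interior path following method for the linear complementarity problem with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$:

**LCP$(q,M)$:** Find $z=(x,y)$ such that
$$y=Mx+q,\qquad x\ge0,\quad y\ge 0,\quad x^Ty=0. \tag{1.1}$$

We denote the solution set by $S$. The matrix $M$ is $P_0$ if its principal minors are non-negative, and $R_0$ if LCP$(0,M)$ has only the zero solution. It is $P_0+R_0$ if it has both properties.

Non-interior methods go back to Chen and Harker [6] and Kanzow [11]. The method studied here uses Kanzow's function
$$\psi_\mu(x_i,y_i)=x_i+y_i-\sqrt{x_i^2+y_i^2+2\mu},\qquad \Psi_\mu(z)=\big(\psi_\mu(x_i,y_i)\big)_{i=1}^n .$$
Burke and Xu [3] alternate a damped Newton step for $\Psi_\mu=0$ with a reduction of $\mu$, while maintaining the neighborhood condition
$$y=Mx+q,\qquad \|\Psi_\mu(z)\|^2\le\beta\mu. \tag{1.2}$$
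They prove that $\mu_k\to0$ linearly when $M$ is $P_0+R_0$ and the *FLP condition* holds. This condition requires every principal submatrix of $M_{JJ}$ to be nonsingular, where $J$ is the set of indices $j$ such that $y_j=0$ at some solution. It forces the solution to be unique [3, Section 4], and it is used to bound the inverse Jacobians.

Bounds on inverse Jacobians also underlie later linear convergence results such as [4, 7, 13]. Complexity estimates for related methods are known for $P$ matrices [5] and for monotone problems [10]. Dai, Diao, Liu, and Zhang [8] recently obtained a polynomial bound for a smoothing method in symmetric cone programming. These results leave open what the algorithm of [3] does under the $P_0+R_0$ hypothesis alone. That hypothesis already makes the algorithm well defined, the iterates bounded, and the central path convergent, so one might expect the FLP condition to be an artifact of the proof.

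We show that it is not. For $P_0+R_0$ problems we prove the following.

1. For all parameters and all starting points satisfying (1.2), $\operatorname{dist}(z^k,S)=O(k^{-1/(4n)})$. If $S$ is a single point, the convergence is linear (Theorem 3.2).
2. Fix any backtracking parameters and any sufficiently large $\beta$. There is an $n_0$ such that, for each $n\ge n_0+4$, some problem of dimension $n$ has $\operatorname{dist}(z^k,S)\ge c\,k^{-1/(n-n_0)}$ for all $k\geq1$, from an open set of starting data. Its solution set is a polygonal arc, and the iterates do not converge (Theorem 5.7).

The second statement is the main result. On one fixed problem, accuracy $\epsilon$ costs at least a constant times $\epsilon^{-(n-n_0)}$ Newton steps. This exponent differs only by an additive constant from that of grid search. The first statement is a modest extension of the argument in [3], and shows that the exponent never exceeds $4n$.

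The closest negative result known to us is due to Ben Gharbia and Gilbert [2], who show that the undamped Newton-min method can cycle on a $P$ matrix. One block of our example is modeled on their circulant matrices. Here, however, the cycle must survive smoothing and a monotone line search, and each turn must be more expensive than the last. The lower bounds in [9] for a damped Newton-min method and in [1] for interior point methods concern sequences of problems of growing dimension. Ours concerns the asymptotic rate on a single problem.

Section 2 recalls the algorithm, and Section 3 gives the upper bounds. The examples are constructed in Section 4 and analyzed in Section 5. Section 6 discusses the scope of the results.

Norms are Euclidean unless marked otherwise, and minima of vectors are componentwise. We always write $\tau=\sqrt\mu$ and $\tau_k=\sqrt{\mu_k}$. A *pair* is one of the $n$ couples $(x_i,y_i)$. For positive quantities, $A\asymp B$ means that $A=O(B)$ and $B=O(A)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

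## 2 The Algorithm

The following is the algorithm of [3, Section 3].

**Step 0** (Initialization) Choose $\beta>0$ and $\sigma_1,\sigma_2,\alpha_1,\alpha_2\in(0,1)$. Choose $z^0$ and $\mu_0>0$ satisfying (1.2).

**Step 1** (Newton Direction) Find $\Delta z^k$ with $\Delta y^k=M\Delta x^k$ and $\Psi_{\mu_k}(z^k)+\Psi_{\mu_k}'(z^k)\Delta z^k=0$.

**Step 2** (Line Search) Set $z^{k+1}=z^k+\lambda_k\Delta z^k$, where $\lambda_k$ is the largest $\lambda\in\{1,\alpha_1,\alpha_1^2,\dots\}$ with
$$\|\Psi_{\mu_k}(z^k+\lambda\Delta z^k)\|^2\le(1-\sigma_1\lambda)\|\Psi_{\mu_k}(z^k)\|^2 .$$

**Step 3** (Continuation Parameter) Set $\mu_{k+1}=(1-\sigma_2\gamma_k)\mu_k$, where $\gamma_k$ is the largest element of $\{1,\alpha_2,\alpha_2^2,\dots\}$ for which $(z^{k+1},\mu_{k+1})$ satisfies (1.2). Return to Step 1.

We call $\hat z^k=z^k+\Delta z^k$ the *Newton point*. A hat on any function of $z$ denotes its value there.

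We use the following known facts about a $P_0+R_0$ matrix $M$. The algorithm is well defined, its iterates are bounded, and $S\neq\emptyset$ for every $q$ [3, Theorem 3.1, Proposition 2.4, Theorem 2.3]. Moreover, by [12], there is a $C$ depending on $(q,M)$ such that
$$\operatorname{dist}(z,S)\le C\|\min\{x,y\}\|\quad\text{whenever } y=Mx+q. \tag{2.1}$$

**Lemma 2.1** *Let $x,y\in\mathbb R$, $\mu>0$, and $r=\sqrt{x^2+y^2+2\mu}$.*

1. *At $(x,y)$ one has*
$$\psi_\mu\le\min\{x,y\},\qquad |\min\{x,y\}|\le2|\psi_\mu|+3\tau,\qquad |\psi_\mu|\le4|\min\{x,y\}|+2\mu/r .$$
2. *The eigenvalues of $-\nabla^2\psi_\mu$ are $2\mu/r^3$ and $1/r$. Also $\partial\psi_\mu/\partial\mu=-1/r$ and $|\partial\psi_\mu/\partial\tau|\le\sqrt2$.*
3. *The linearization of $\psi_\mu$ at $(x,y)$ vanishes at $(\hat x,\hat y)$ if and only if*
$$(r-x)\hat x+(r-y)\hat y=2\mu. \tag{2.2}$$
*In that case*
$$\hat x=g\,(\hat x-\hat y)+h,\qquad g=\frac{r-y}{2r-x-y}\in(0,1),\qquad 0<h\le\tau, \tag{2.3}$$
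*and $g-\frac12$ has the sign of $x-y$.*

**Proof** The first inequality holds because $r\ge\max\{x,y\}$. The other two follow from $0\le\psi_0-\psi_\mu\le2\mu/r\le\sqrt2\tau$ and the bounds
$$(2-\sqrt2)|\min\{x,y\}|\le|\psi_0|\le(2+\sqrt2)|\min\{x,y\}|$$
of [14]. Part 2 and (2.2) follow by differentiation. Rearranging (2.2) gives (2.3) with $h=2\mu/(2r-x-y)$. Finally, $x+y+2\tau\le2r$ by the Cauchy–Schwarz inequality, so $h\le\tau$. □

Put $\rho=2\sqrt\beta+3$, and define the linearization error $E(\lambda)\in\mathbb R^n$ at iteration $k$ by
$$\Psi_{\mu_k}(z^k+\lambda\Delta z^k)=(1-\lambda)\Psi_{\mu_k}(z^k)-E(\lambda). \tag{2.4}$$
Since $\psi_\mu$ is concave, $E(\lambda)\ge0$.

**Lemma 2.2** *Every point of the segment $[z^k,z^{k+1}]$ satisfies $\|\min\{x,y\}\|_\infty\le\rho\tau_k$. Moreover, $\|E(\lambda_k)\|_\infty\le2\sqrt\beta\,\tau_k$, and if $\lambda_k\le\frac12$, then*
$$-\Psi_{\mu_k}(z^k)^TE(\lambda_k)\le2\beta\mu_k\lambda_k. \tag{2.5}$$

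**Proof** At both endpoints, $\|\Psi_{\mu_k}\|\le\sqrt\beta\,\tau_k$. This bounds $E(\lambda_k)$. Along the segment, each component of $\Psi_{\mu_k}$ is at least $-\sqrt\beta\,\tau_k$ by concavity, and at most $\sqrt\beta\,\tau_k$ by (2.4). Lemma 2.1 now gives the first assertion.

With $\Psi=\Psi_{\mu_k}(z^k)$, Step 2 gives $\|(1-\lambda_k)\Psi-E(\lambda_k)\|\le\|\Psi\|$. Hence $-2(1-\lambda_k)\Psi^TE(\lambda_k)\le2\lambda_k\|\Psi\|^2$, which implies (2.5). □

## 3 Upper Bounds

We begin with a one-iteration form of the estimate in [3, Theorem 4.4].

**Lemma 3.1** *If $\|\Delta z^k\|\le L\|\Psi_{\mu_k}(z^k)\|$ with $L\ge1$, then $\mu_{k+1}\le(1-c/L^2)\mu_k$, where $c$ depends only on $n$, $\beta$, and the $\sigma_i$ and $\alpha_i$.*

**Proof** By Part 2 of Lemma 2.1,
$$\|E(\lambda)\|\le\frac{\lambda^2\|\Delta z^k\|^2}{2\tau_k}\le\tfrac12\lambda^2L^2\sqrt\beta\,\|\Psi_{\mu_k}(z^k)\| .$$
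A step $\lambda\le\min\{\frac12,(2L^2\sqrt\beta)^{-1}\}$ therefore multiplies $\|\Psi_{\mu_k}\|^2$ by at most $(1-\frac34\lambda)^2\le1-\lambda$. Thus $\lambda_k\ge c/L^2$.

For $\tau=(1-\theta)\tau_k$ with $0\le\theta<1$, we have
$$\|\Psi_\mu(z^{k+1})\|\le(1-\tfrac12\sigma_1\lambda_k)\sqrt\beta\,\tau_k+\sqrt{2n}\,\theta\tau_k .$$
This is at most $\sqrt\beta\,\tau$ when $\theta\le\theta_0:=\sigma_1\lambda_k\sqrt\beta/(2\sqrt\beta+2\sqrt{2n})$. Hence $\sigma_2\gamma_k\ge\min\{\sigma_2,\alpha_2\theta_0\}$. □

**Theorem 3.2** *Let $M$ be $P_0+R_0$. For every run of the algorithm, $\operatorname{dist}(z^k,S)=O(\tau_k)$, and*

*(i) $\mu_k=O(k^{-1/(2n)})$;*

*(ii) if $S$ is a single point, then $\mu_{k+1}\le(1-c)\mu_k$ for all $k$ and some $c>0$.*

**Proof** The bound on the distance follows from (2.1) and Lemma 2.2.

The Newton equation is $(D_x+D_yM)\Delta x^k=-\Psi_{\mu_k}(z^k)$. Here $D_x$ and $D_y$ are diagonal, with entries $1-x_i/r_i$ and $1-y_i/r_i$ in $(0,2)$. The adjugate of $D_x+D_yM$ is bounded, and
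$$\det(D_x+D_yM)=\sum_I\det M_{II}\prod_{i\in I}(D_y)_{ii}\prod_{i\notin I}(D_x)_{ii}, \tag{3.1}$$
where the empty minor is $1$. All terms are non-negative.

(i) Since the iterates are bounded, $(D_x)_{ii}\ge\mu_k/r_i^2\ge c\mu_k$. The term $I=\emptyset$ shows that Lemma 3.1 applies with $L=C\mu_k^{-n}$. Thus $\mu_{k+1}\le(1-c\mu_k^{2n})\mu_k$, and so $\mu_{k+1}^{-2n}\ge\mu_k^{-2n}+2nc$.

(ii) Let $S=\{z^*\}$. Any solution of LCP$(q',M)$ has an index set $I$ with $y_i=0$ on $I$ and $x_i=0$ off $I$. If $M_{II}$ is singular, this confines $q'$ to a proper subspace. Let $q'\to q$ along a sequence that avoids these finitely many subspaces, and pass to a subsequence on which $I$ is constant. Then $\det M_{II}>0$, and the solutions converge to $z^*$. Hence $y_i^*=0$ on $I$ and $x_i^*=0$ off $I$.

It follows that $y_i^k=O(\tau_k)$ on $I$ and $x_i^k=O(\tau_k)$ off $I$. The corresponding term of (3.1) is therefore bounded away from zero, and Lemma 3.1 applies with a constant $L$. □

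**Remark** Uniqueness is strictly weaker than the FLP condition. An example is given by $q=0$ and the $2\times2$ matrix of ones.

## 4 A Family of Examples

Fix $\sigma_1,\sigma_2,\alpha_1,\alpha_2\in(0,1)$, and put
$$K=\Big\lceil2+\frac{10}{1-\alpha_1}\Big\rceil,\qquad \eta_0=\min\Big\{\frac{\sigma_2}4,\frac{\alpha_2\sqrt{1-\sigma_1}}{4000}\Big\}.$$
The remaining constants are chosen in the following order.

1. The integer $H$ is sufficiently large in terms of $K$.
2. The number $\beta_0\ge1$ is sufficiently large in terms of $H,\sigma_1,\alpha_2$, and $\beta\ge\beta_0$ is arbitrary.
3. The integers $N\ge16\beta/\eta_0^2$ and $m\ge2$ are arbitrary. We set $\eta=4\sqrt{\beta/N}\le\eta_0$ and $G=\lceil100K\rho^2\rceil$.
4. The number $\bar\mu>0$ is sufficiently small in terms of all the above.

The vector $x$ has $n=N+2m+6$ coordinates:
$$\xi_1,\dots,\xi_N;\qquad v_i\ \ (i\in\mathbb Z/5\mathbb Z);\qquad p_1^\pm,\dots,p_m^\pm;\qquad\zeta .$$
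Define the linear forms
$$a=H^3\xi_1,\qquad s=\sum_iv_i,\qquad u_0=G(s-Ka),\qquad u_j=p_j^+-p_j^-\ \ (j\ge1),\qquad d=\frac{p_m^+-p_1^+}{N}-s .$$
The corresponding coordinates of $y=Mx+q$ are
$$\begin{aligned}
y(\xi_j)&=\xi_j &&\text{(the reference block)},\\
y(v_i)&=v_i+Hv_{i-1}+a &&\text{(the ring)},\\
y_j^\pm&=p_j^++p_j^--1\mp u_{j-1} &&\text{(the amplifiers)},\\
y(\zeta)&=\zeta-d &&\text{(the brake)}.
\end{aligned} \tag{4.1}$$

The reference block keeps $a$ close to $H^3\tau$. It also keeps the residual large enough that the line search tolerates a Newton cycle in the ring. This cycle makes $u_0$ change sign again and again. During a change of sign, each amplifier multiplies the size of the Newton direction by about $1/\mu$. The brake then forces very short steps.

**Proposition 4.1** *The matrix $M$ in (4.1) is rational and $P_0+R_0$. The set $S$ is a polygonal arc on which $\xi=0$.*

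**Proof** The matrix is block lower triangular. Its diagonal blocks are identity matrices, $2\times2$ matrices of ones, and $I+HP$, where $P$ is a cyclic permutation matrix of order 5. The last has determinant $1+H^5$, and its proper principal minors equal $1$. Hence $M$ is $P_0$. Each diagonal block is non-negative with positive diagonal, and so is $R_0$. Solving LCP$(0,M)$ block by block shows that $M$ is $R_0$.

At a solution, $\xi=0$ and $v=0$, so $u_0=0$. The complementarity conditions for amplifier $j$ are equivalent to
$$p_j^\pm=\max\{0,\tfrac12(1\pm u_j),\pm u_j\},\qquad u_{j-1}=\operatorname{sign}(u_j)\max\{|u_j|-1,0\}.$$
Also $\zeta=\max\{d,0\}$. Thus $S$ is parametrized piecewise linearly by $u_m\in[-m,m]$. □

The next lemma describes the amplifiers at approximate solutions.

**Lemma 4.2** *Let $y=Mx+q$ and $\|\min\{x,y\}\|_\infty\le\delta\le\frac1{16}$.*

1. *If $\pm u_{j-1}>\delta$, then*
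$$|p_j^\mp|\le\delta,\qquad |y_j^\pm|\le\delta,\qquad p_j^\pm\ge\tfrac12,\qquad |u_j-u_{j-1}\mp1|\le3\delta .$$
*In particular $\pm u_j>\frac12$, so the same conclusions hold for all later amplifiers.*
2. *If $|u_m|\le\frac12$, then for $j=1,\dots,m$ and both signs,*
$$|u_{j-1}|\le\delta,\qquad |y_j^\pm|\le\delta,\qquad |p_j^\pm-\tfrac12(1\pm u_j)|\le\delta/2 .$$

**Proof** 1. By symmetry, take the upper sign. Since $y_j^-=y_j^++2u_{j-1}>\delta$, we have $|p_j^-|\le\delta$. Then $p_j^+=1+u_{j-1}+y_j^+-p_j^-\ge1-\delta$, and hence $|y_j^+|\le\delta$. Finally, $u_j=1+u_{j-1}+y_j^+-2p_j^-$.

2. The bounds on $u_{j-1}$ follow from Part 1. The identity $p_j^\pm=\frac12(1\pm u_j)+\frac14(y_j^++y_j^-)$ gives $p_j^\pm>\delta$. Hence $|y_j^\pm|\le\delta$, and the same identity gives the last bound. □

When $a>0$, we use the normalized variables
$$w=v/a,\qquad f=\sum_iw_i-K,\qquad\text{so that}\quad u_0=Gaf .$$

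**Definition 4.3** *A point with $a>0$ is in position $i$ if*
$$-2\le w_i\le-\tfrac13,\qquad |w_{i+1}|,|w_{i+2}|,|w_{i+3}|\le H^{-5/2},\qquad |w_{i+4}|\le H^{-3/2}.$$
*The starting data $(x^0,\mu_0)$, with $y^0=Mx^0+q$, are admissible if $0<\mu_0\le\bar\mu$, the point $z^0$ is in position 1, and $(z^0,\mu_0)$ satisfies (1.2) and*
$$\xi_j\ge(1-\eta^2)\tau,\qquad \xi_i\le(1+\eta^2)\xi_j\qquad\text{for all } i,j. \tag{4.2}$$

**Proposition 4.4** *The admissible starting data contain a nonempty open subset of $\mathbb R^{n+1}$.*

**Proof** Take $\mu<\bar\mu$ and
$$\xi_j=\tau,\qquad v=(-a,0,0,0,0),\qquad p_j^+=0,\qquad p_j^-=1-u_{j-1},\qquad\zeta=0 .$$
The reference block has zero residual. The coordinates of the ring and brake pairs are at most $H^4\tau$ in absolute value. Each amplifier pair is exactly complementary, so its residual is at most $\sqrt2\tau$ in absolute value for $j=1$, and at most $2\mu$ for $j\ge2$.

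Thus $\|\Psi_\mu\|\le CH^4\tau$ with $C$ absolute. For $\beta_0$ large, all the inequalities in Definition 4.3 hold strictly. □

## 5 Sublinear Convergence

In this section the algorithm is applied to (4.1) from admissible starting data. We omit the index $k$ when only one iteration is involved. By Lemma 2.2, Lemma 4.2 applies on $[z^k,z^{k+1}]$ with $\delta=\rho\tau_k$. Unless stated otherwise, implied constants may depend on the choices in items 1–3 of Section 4, but not on $k$ or $\bar\mu$.

### 5.1 The Continuation Parameter

**Lemma 5.1** *For all $k$ and $j$,*
$$(1-\eta^2)\tau_k\le\xi_j^k\le(1+\eta)\tau_k,\qquad \frac{\tau_k}{1+\eta^2}\le\hat\xi_j^k\le\tau_k .$$
*Consequently $\xi_j^{k+1}\ge(1-\eta^2)\tau_k$ and $\tau_{k+1}\ge(1-\eta)\tau_k$.*

**Proof** Suppose that (4.2) holds at iteration $k$. The function $\xi\mapsto\psi_\mu(\xi,\xi)$ vanishes at $\tau$ and has derivative in $[\frac12,4]$. By (1.2), some reference pair has $|\psi_\mu|\le\eta\tau/4$, and for this pair $\xi_j\le(1+\eta/2)\tau$. By (4.2), all the $\xi_j$ are at most $(1+\eta)\tau$.

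Equation (2.2) gives $\hat\xi_j=\mu/(r-\xi_j)$. Since $r^2=(\xi_j+\tau)^2+(\xi_j-\tau)^2$, we have $\tau\le r-\xi_j\le(1+\eta^2)\tau$. This proves the bounds on $\hat\xi_j$.

Thus $\hat\xi$ satisfies (4.2) with $\tau=\tau_k$. By convexity so does $\xi^{k+1}$, and decreasing $\tau$ preserves (4.2). This completes the induction. Finally, $(1+\eta)\tau_{k+1}\ge\xi_1^{k+1}\ge(1-\eta^2)\tau_k$. □

In particular, $a^k$, $\hat a^k$, $a^{k+1}$, and $H^3\tau_k$ are within a factor 2 of one another. With $\nu_k=\lambda_k\hat a^k/a^{k+1}$, we obtain
$$w^{k+1}=(1-\nu_k)w^k+\nu_k\hat w^k,\qquad \nu_k\ge\tfrac12\lambda_k,\qquad 1-\nu_k\ge\tfrac12(1-\lambda_k). \tag{5.1}$$
Also $\xi_1^{k+1}\ge(1-\frac12\lambda_k)\xi_1^k\ge e^{-\lambda_k}\xi_1^k$, so that
$$\tau_{k'}\ge\tfrac12\tau_k\exp\Big(-\sum_{k\le l<k'}\lambda_l\Big)\qquad(k'\ge k). \tag{5.2}$$
Since $\tau_k\to0$ by Theorem 3.2, it follows that $\sum_k\lambda_k=\infty$.

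We next show that Step 3 keeps the iterates away from the central path.

**Lemma 5.2** *If $k\ge1$ and $f^k\le-1$, then $\|\Psi_{\mu_k}(z^k)\|\ge\alpha_2\sqrt\beta\,\tau_k/100$.*

**Proof** Let $\theta=\sigma_2\gamma_{k-1}=1-\mu_k/\mu_{k-1}$. By Lemma 5.1, $\theta\le2\eta<\sigma_2$, so $\gamma_{k-1}<1$.

Suppose first that $\theta\ge\alpha_2\eta/48$. Then, for every $j$,
$$\xi_j^k-\tau_k\ge(\theta/2-\eta^2)\tau_{k-1}\ge\alpha_2\eta\tau_k/192 .$$
The residual of the reference block alone has norm at least $\sqrt N\alpha_2\eta\tau_k/384=\alpha_2\sqrt\beta\,\tau_k/96$.

Now suppose that $\theta<\alpha_2\eta/48$. Step 3 rejected the value $\mu'=(1-\theta/\alpha_2)\mu_{k-1}$, which satisfies $\mu'\ge\mu_k/2$ and $\mu_k-\mu'\le\eta\mu_k/24$. Hence $\|\Psi_{\mu'}(z^k)\|>\sqrt{\beta/2}\,\tau_k$.

For parameters in $[\mu',\mu_k]$, every pair has $r\ge\tau_k$. Since $u_0\le-G\tau_k$, Lemma 4.2 gives $r\ge\frac12$ for the pairs of amplifiers $2,\dots,m$. Thus $\sum_ir_i^{-2}\le(N+8)/\mu_k+8m\le2N/\mu_k$. By Part 2 of Lemma 2.1,
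$$\|\Psi_{\mu'}(z^k)-\Psi_{\mu_k}(z^k)\|\le\eta\sqrt{2N}\,\tau_k/24\le\sqrt\beta\,\tau_k/4,$$
and the result follows. □

### 5.2 The Line Search

The line search cannot jump across the strip $|f|<1$ from above. Below the strip, it accepts the full steps that the cycle needs.

**Lemma 5.3**

1. *If $f^k\ge1$, then $f^{k+1}>-1$.*
2. *If $k\ge1$, $f^k\le-1$, $-K-2\le\hat f^k\le-1$, and $\|\hat w^k\|_\infty\le2$, then $\lambda_k=1$.*

**Proof** 1. Otherwise $u_0$ takes all values in $[-G\tau,G\tau]$ on the segment $[z^k,z^{k+1}]$, and $u_1$ is an affine function of $u_0$ there. By Lemma 4.2, its values at $u_0=-2\delta,\,2\delta,\,4\delta$ are $-1+O(\tau)$, $1+O(\tau)$, and $1+O(\tau)$. This is impossible for small $\tau$.

2. We estimate $\Psi_\mu(\hat z)$ block by block. Consider amplifier $j$, drop its index, and put $\omega=-u_{j-1}$. By Lemma 4.2, $\omega\ge G\tau$ if $j=1$, and $\omega\ge\frac12$ if $j\ge2$. In both cases $\omega\ge2\delta$, and
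$$|p^+|\le\delta,\qquad |y^-|\le\delta,\qquad p^-\ge\tfrac12,\qquad y^+=y^-+2\omega .$$
The pair $(p^+,y^+)$ therefore has $r-p^+\ge\omega$ and $r-y^+\le\delta^2/\omega$. The pair $(p^-,y^-)$ has $r-y^-\ge\frac14$ and $r-p^-\le2\delta^2$. By (2.2),
$$|\hat p^+|\le\frac{2\mu}\omega+\frac{\delta^2}{\omega^2}|\hat y^+|,\qquad |\hat y^-|\le8\mu+8\delta^2|\hat p^-| .$$
Substitute $\hat y^+=\hat y^-+2\hat\omega$ and $\hat p^-=1+\hat\omega+\hat y^--\hat p^+$. Since $\delta^2/\omega^2+8\delta^2\le\frac12$, we get
$$e_j:=|\hat p^+|+|\hat y^-|\le\frac{4\mu}\omega+\frac{4\delta^2|\hat\omega|}{\omega^2}+32\delta^2(1+|\hat\omega|).$$
We also have $|\hat u_j+1+\hat\omega|\le2e_j$.

For $j=1$, the hypotheses give $G\tau\le\hat\omega\le2(K+2)\omega$ and $\hat\omega=O(\tau)$. Hence
$$e_1\le\big(4+8(K+2)\rho^2\big)\tau/G+O(\mu)\le\tau .$$
For $j\ge2$, induction gives $\hat\omega=j-1+O(\tau)$ and $e_j=O(\mu)$. In all cases $\hat y^+$ and $\hat p^-$ are positive, and for $j\ge2$ they exceed $1$. By Part 1 of Lemma 2.1, the amplifiers contribute at most $12\tau$ to $\|\Psi_\mu(\hat z)\|$.

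Since $\|\hat w\|_\infty\le2$, the coordinates of the ring pairs at $\hat z$ are bounded by an absolute constant times $H^4\tau$. The same holds for the brake, by (2.3) and $|\hat d|\le10\hat a+2\tau$. By Lemma 5.1, the reference block contributes at most $4\eta^2\sqrt N\tau=16\eta\sqrt\beta\,\tau$. Thus, with $C$ absolute and $\beta_0$ large,
$$\|\Psi_\mu(\hat z)\|\le(16\eta\sqrt\beta+CH^4)\tau\le\sqrt{1-\sigma_1}\,\frac{\alpha_2\sqrt\beta\,\tau}{100}.$$
By Lemma 5.2, the full step is accepted. □

### 5.3 The Cycle

In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $H\to\infty$, with constants depending at most on $K$. The system is invariant under rotation of the ring, so it suffices to study the passage from position 1 to position 2. Put $t=-w_1$ and $b=10^{-4}$, and consider the linear inequalities
$$|w_3|,|w_4|\le H^{-5/2},\qquad |w_5|\le H^{-3/2},\qquad t\le2,\qquad w_2\le Ht. \tag{5.3}$$

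**Lemma 5.4** *Suppose that an iterate satisfies (5.3), $t\ge3/H$, and $w_2\ge-H^{-5/2}$.*

1. *The Newton point satisfies (5.3), $-o(1)\le\hat t\le0.7t$, and $\hat w_2\ge bH\hat t-2$.*
2. *If $t\ge\frac18$, then $\hat t\ge0$ and $\hat w_2\ge bH$.*
3. *If $t\le(K+4)/(bH)$, then $\hat z$ is in position 2 and $-2\le\sum_i\hat w_i\le-\frac13$.*

**Proof** Dividing (2.3) by $\hat a$ gives
$$\hat w_i=-g_i(1+H\hat w_{i-1})+O(H^{-3}). \tag{5.4}$$
By homogeneity, $g_i$ may be computed at the pair $(x,y)=(w_i,w_i+\ell_i)$, where $\ell_i=1+Hw_{i-1}$, with the parameter $\tilde\mu=\mu/a^2=O(H^{-6})$. In these terms,
$$g_i=\frac{w_i^2+2\tilde\mu}{(r+y)(2r-x-y)} .$$

For $i=3,4,5$, we have $\ell_i\ge\frac12$ and $y\ge\frac14$, so both factors in the denominator are at least $\frac12$. Hence $g_3,g_4=O(H^{-5})$ and $g_5=O(H^{-3})$. Since $\ell_2<0$, we have $\frac12\le g_2<1$.

For $i=1$, we have $\ell_1=1+o(1)$, and the numerator is $(1+o(1))t^2$. From $r\ge\max\{t,\ell_1-t\}$ we obtain
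$$r+y\ge\ell_1,\qquad 2r-x-y\ge\max\{\ell_1,4t-\ell_1\}\ge2t .$$
Thus $g_1\le\min\{2t^2,0.6t\}$. If $t\ge\frac18$, the two factors are at most 4 and 10 respectively, so $g_1\ge1/2560$.

Let $W=1+H|\hat w_5|$. Applying (5.4) around the ring gives $\hat w_1=O(W)$, then $\hat w_2=O(HW)$, and then $\hat w_3,\hat w_4,\hat w_5=O(H^{-3}W)$. Hence $W=1+O(H^{-2}W)$, and so $W\le2$. It follows that
$$\hat w_3,\hat w_4,\hat w_5=O(H^{-3}),\qquad \hat t=g_1+O(H^{-2}),\qquad \hat w_2=g_2(Hg_1-1)+O(H^{-1}).$$
In particular,
$$\tfrac12Hg_1-1-o(1)\le\hat w_2\le Hg_1-\tfrac12+o(1).$$
Parts 1 and 2 follow from these estimates and the bounds on $g_1$. In Part 3 we have $g_1=O(H^{-2})$, so $\hat w_1=O(H^{-2})$ and $\hat w_2=-g_2+o(1)$. □

Let $\chi_k$ denote the component of $\Psi_{\mu_k}(z^k)$ that belongs to the brake.

**Proposition 5.5** *Suppose that $z^{k_0}$ is in position $i$. There are indices $k_2>k_1>k_0$ such that $z^{k_2}$ is in position $i+1$ and the following hold.*

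1. *$\tau_{k_2}\ge H^{-7}\tau_{k_0}/6$.*
2. *$f^{k_0}\le-1$ and $f^{k_1}\ge1$.*
3. *If $k_0\le k\le k_1$ and $f^k<1$, then $1\le\hat f^k\le3H$ and $\sum_{k_0\le l<k}\lambda_l\le\frac12$.*
4. *$\chi_{k_2}\le-10\tau_{k_2}$.*

**Proof** Take $i=1$. At $k_0$ we have $f\le-1$, and the iterate satisfies (5.3) and
$$w_2\ge-H^{-5/2},\qquad t+\frac{w_2}{bH}\ge\frac14. \tag{5.5}$$
As long as $t\ge\frac18$, Lemma 5.4 shows that the Newton point satisfies (5.3) and (5.5). By (5.1), so does the next iterate. Whenever Lemma 5.4 applies, we also have
$$t^{k+1}\le(1-0.3\nu_k)t^k\le e^{-0.15\lambda_k}t^k. \tag{5.6}$$
Since $\sum\lambda_k=\infty$, there is a first index $k_1>k_0$ with $t<\frac18$. There $w_2\ge bH/8$ by (5.5). This proves Part 2, and shows that $z^{k_1}$ satisfies (5.3) and
$$t\le\tfrac18,\qquad w_2\ge bHt-2,\qquad w_2\ge3. \tag{5.7}$$

Consider an iterate $k\ge k_1$ that satisfies (5.3) and (5.7). Then $t\ge3/H$, so Lemma 5.4 applies. The next iterate inherits all these inequalities, except possibly $w_2\ge3$. Both iterates satisfy $|w_2-K-f|\le1$. There are three cases.

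- Suppose that $f^k\ge1$. Then $f^{k+1}>-1$ by Lemma 5.3, so $w_2^{k+1}\ge K-2\ge3$.
- Suppose that $f^k<1$ and $\lambda_k<1$. Then $w_2^k\le K+2$, so Part 3 of Lemma 5.4 applies by (5.7). Part 2 of Lemma 5.3 now forces $f^k>-1$, so $w_2^k\ge K-2$. Since $\lambda_k\le\alpha_1$, (5.1) gives $w_2^{k+1}\ge\frac12(1-\alpha_1)(K-2)-2\ge3$.
- Suppose that $f^k<1$ and $\lambda_k=1$. Again Part 3 of Lemma 5.4 applies, and $z^{k+1}=\hat z^k$ is in position 2. We set $k_2=k+1$ and stop.

Up to and including the iterate at which the third case occurs, $t^k\ge3/H$. By (5.6), $\sum_{k_0\le l<k}\lambda_l\le7\log H$ at all these iterates. Hence the third case does occur, and (5.2) gives Part 1.

In Part 3 we have $k<k_1$. Thus $bH\le\hat w_2^l\le2H$ for $k_0\le l\le k$, which gives the bounds on $\hat f^k$. Put $\Pi=\prod_{k_0\le l<k}(1-\nu_l)$. By (5.1),
$$K+4\ge w_2^k\ge-1+(1-\Pi)bH .$$
For large $H$ this gives $\Pi\ge e^{-1/4}$. Therefore $\sum\lambda_l\le2\sum\nu_l\le\frac12$.

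For Part 4, let $k=k_2-1$. Since $f<1$ and $\hat f\le-K$, we have $u_0<-\delta$ both at $\hat z$ and at the midpoint of $[z,\hat z]$. By Lemma 4.2, $|p_j^+|\le\delta$ at these two points, and hence $|p_j^+|\le3\delta$ at $z$. Now $6\rho\le N$, $s\ge2a$, and $\hat s\le-\hat a/3$. It follows that
$$d<0,\qquad \hat d\ge\hat a/3-\tau>0 .$$
Since $\zeta-y(\zeta)=d<0$, the brake has $g<\frac12$ in (2.3). By Part 1 of Lemma 2.1,
$$\chi_{k_2}\le\hat y(\zeta)=(g-1)\hat d+h\le-\hat a/6+2\tau_k\le-10\tau_k\le-10\tau_{k_2}. \qquad\square$$

### 5.4 The Cost of a Change of Sign

Part 4 of Proposition 5.5 leaves a negative residual in the brake. Linearization errors can only make this residual more negative, so the line search charges for them at first order. This is what makes the next passage slow.

**Proposition 5.6** *In Proposition 5.5, suppose also that $\chi_{k_0}\le-10\tau_{k_0}$. Then $k_1-k_0\ge c\,\mu_{k_0}^{-m}$.*

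**Proof** Write $\tau=\tau_{k_0}$ and $\mu=\mu_{k_0}$. By Proposition 5.5, $\tau_k\asymp\tau$ for $k_0\le k\le k_1$. By Lemma 4.2, $u_m^{k_0}<-\frac12$ and $u_m^{k_1}>\frac12$.

We first find an iterate with $u_m=O(\tau)$. Consider a point with $|u_m|\le\frac12$ on the polygonal path from $z^{k_0}$ to $z^{k_1}$. Since $m\ge2$, Lemma 4.2 gives $u_0,u_1=O(\tau)$. Hence $s=O(\tau)$ and $d=u_m/(2N)+O(\tau)$. Because $\min\{\zeta,y(\zeta)\}=\zeta-\max\{d,0\}$, there is a constant $C_1$ such that
$$\Big|\zeta-\frac{\max\{u_m,0\}}{2N}\Big|\le C_1\tau. \tag{5.8}$$
Let $R=9NC_1$; we may assume that $2R\tau\le\frac12$. No affine function of $u_m$ satisfies (5.8) at all three values $-R\tau$, $0$, and $R\tau$. Thus no step jumps over $[-R\tau,R\tau]$, and some iterate between $k_0$ and $k_1$ has $|u_m|\le R\tau$.

It now suffices to prove that
$$|u_m^{k+1}-u_m^k|=O(\tau\mu^m)\quad\text{whenever } k_0\le k\le k_1 \text{ and } |u_m^k|\le2R\tau, \tag{5.9}$$
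since $u_m$ must travel from $[-R\tau,R\tau]$ to a value above $2R\tau$.

Fix such a $k$. The coordinates of the brake pair are $O(\tau)$. Also $|u_0|\le\rho\tau_k$, so $f^k<1$ and Part 3 of Proposition 5.5 applies. By (2.4) and Lemma 2.1,
$$\chi_{l+1}\le(1-\lambda_l)\chi_l+\sqrt2(\tau_l-\tau_{l+1}).$$
Since $\prod_{k_0\le l<k}(1-\lambda_l)\ge\frac12$, it follows that
$$\chi_k\le-5\tau+\sqrt2\tau\le-\tau. \tag{5.10}$$

Next we estimate the Newton direction. By Lemma 4.2, every amplifier pair has $p_j^\pm\in[\frac15,1]$ and $y_j^\pm=O(\tau)$. Thus $r-p_j^\pm\asymp\mu$ and $r-y_j^\pm\asymp1$, and (2.2) becomes
$$\hat y_j^\pm=-\kappa_j^\pm\hat p_j^\pm+O(\mu),\qquad\kappa_j^\pm\asymp\mu .$$
Substituting into (4.1) and solving the resulting $2\times2$ system yields
$$\hat p_j^\pm=\pm\frac{2+\kappa_j^\mp}{\kappa_j^++\kappa_j^-+\kappa_j^+\kappa_j^-}\,\hat u_{j-1}+O(1).$$
Since $\hat u_0=G\hat a\hat f\asymp\tau$, induction shows that $\hat p_j^+$, $-\hat p_j^-$, and $\hat u_j$ are all $\asymp\tau\mu^{-j}$.

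Put $V=\tau\mu^{-m}$. The components of $\Delta z^k$ are $O(V)$ in the amplifiers, and $O(\tau)$ in the reference block and the ring. Moreover $\hat d-d\asymp V$. By (2.3), the step taken by the brake pair therefore has length $\Lambda\asymp\lambda_kV$.

Let $E_\zeta$ be the brake component of $E(\lambda_k)$, and let $r(\theta)$ be the value of $r$ for the brake after a fraction $\theta$ of the step. Then $r(\theta)=O(\tau)$ for $\theta\le\min\{1,\tau/\Lambda\}$. By Part 2 of Lemma 2.1,
$$E_\zeta\ge\int_0^1(1-\theta)\frac{2\mu_k\Lambda^2}{r(\theta)^3}\,d\theta\ge c\min\{\Lambda^2/\tau,\Lambda\}.$$
Lemma 2.2 gives $E_\zeta=O(\tau)$, so $\Lambda=O(\tau)$. Consequently $\lambda_k=O(\mu^m)$, which is at most $\frac12$, and
$$E_\zeta\ge c\lambda_k^2V^2/\tau .$$

Each amplifier pair moves by $O(\tau)$, so it has $r\ge\frac16$ throughout the step, and its error is $O(\lambda_k^2V^2)$. Each reference or ring pair has error $O(\lambda_k^2\tau)$, which is also $O(\lambda_k^2V^2)$. All residuals are $O(\tau)$. Hence (2.5) and (5.10) give
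$$2\beta\mu\lambda_k\ge-\Psi_{\mu_k}(z^k)^TE(\lambda_k)\ge\big(c-O(\tau)\big)\lambda_k^2V^2 .$$
For small $\bar\mu$ we conclude that $\lambda_kV=O(\mu/V)=O(\tau\mu^m)$. This proves (5.9). □

The main result follows by repeating these passages.

**Theorem 5.7** *Let $\sigma_1,\sigma_2,\alpha_1,\alpha_2\in(0,1)$. There is a $\beta_0$ such that the following holds for every $\beta\ge\beta_0$, with $n_0=\lceil16\beta/\eta_0^2\rceil+7$ and $\eta_0$ as in Section 4.*

*For every $n\ge n_0+4$, there is an LCP$(q,M)$ of dimension $n$ with rational data, with $M$ a $P_0+R_0$ matrix, and with $S$ a polygonal arc. For this problem there is a nonempty open set of starting data $(x^0,\mu_0)$ satisfying (1.2), from each of which the algorithm of Section 2 behaves as follows.*

*(i) For some $c>0$ and all $k\ge1$, each of $\sqrt{\mu_k}$, $\operatorname{dist}(z^k,S)$, and $\|\min\{x^k,y^k\}\|$ is at least $c\,k^{-1/(n-n_0)}$.*

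*(ii) The sequence $\{z^k\}$ does not converge.*

**Proof** Choose $N\in\{n_0-7,n_0-6\}$ so that $n-N$ is even, and put $m=(n-N-6)/2$. Then $2m\ge n-n_0\ge4$. Take the problem (4.1) and the open set of Proposition 4.4.

Apply Proposition 5.5 repeatedly, starting at $k_0=0$. Denote the successive values of $k_0$ by $0=T_0<T_1<\cdots$. By Part 4 of that proposition, Proposition 5.6 applies at $T_l$ for every $l\ge1$. Thus
$$T_{l+1}\ge c\,\mu_{T_l}^{-m}\qquad(l\ge1).$$
If $T_{l+1}\le k<T_{l+2}$ with $l\ge1$, then Part 1 of Proposition 5.5 gives
$$\mu_k\ge\mu_{T_{l+2}}\ge c\,\mu_{T_l}\ge c\,k^{-1/m}.$$
After decreasing $c$, this holds for all $k\ge1$. Both $\operatorname{dist}(z^k,S)$ and $\|\min\{x^k,y^k\}\|$ are at least $\xi_1^k\ge\tau_k/2$. This proves (i).

By Part 2 of Proposition 5.5 and Lemma 4.2, each of the inequalities $u_m^k<-\frac12$ and $u_m^k>\frac12$ holds infinitely often. This proves (ii). □

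## 6 Concluding Remarks

On $P_0+R_0$ problems, the algorithm of Burke and Xu converges linearly whenever the solution is unique. For large $\beta$ and large $n$, a one-dimensional solution set is already enough to destroy both the linear rate and the convergence of the iterates. In that range, the worst-case exponent of $1/\epsilon$ in the number of iterations lies between $n-n_0$ and $4n$. We do not know its exact value.

The lower bound has several restrictions. It concerns the monotone line search of [3, Section 3], rather than the non-monotone variant used in the experiments there. It holds on an open set of starting data, which we have not shown to include a customary choice such as $x^0=0$. The matrices are not positive semi-definite, and the constants $\beta_0$ and $n_0$ produced by the proof are very large.

A large neighborhood is used to accommodate the residual created by the Newton cycle in the ring. Whether sublinear convergence can occur for every $\beta>0$ is not settled here.
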